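# A Bonsai at Every Vertex: Heavy Small Trees for All Roots and Sizes in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user who explores a large node-weighted graph wants to select a vertex, set a size $k$, and see a heavy connected subgraph of that size around the vertex. Each such request is an instance of an NP-hard problem, and existing approximation algorithms process the whole graph to answer it.

We show that one preprocessing step serves all requests. For every fixed $\epsilon>0$ and every undirected graph with non-negative integer node weights, we build an index deterministically in nearly linear time. Given any vertex $v$ and any $k$, the index returns a tree that contains $v$, has at most $k$ vertices, and has at least $\frac12-\epsilon$ times the weight of the best such tree. A query takes time linear in $k$, up to factors polylogarithmic in the graph size and the largest weight. The result extends to positive integer edge costs under a strict budget. To our knowledge, no constant factor was known in nearly linear time even for one prescribed root.

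**Keywords**

Graph Mining, Heavy Subgraphs, Cardinality Constraints, Indexing, Primal-Dual Algorithms

## 1 Introduction

Can a user point at any vertex of a large weighted graph, name any size, and be shown at once a provably heavy tree of that size around it? How much of the graph has to be read again when the user changes the vertex or the size?

Seufert, Bedathur, Mestre and Weikum [19] argue that graph mining tools should give their users direct control over the size of a result. In a protein network the size determines the cost of the follow-up experiments, and in visual analytics it determines whether the picture can be read. Their Bonsai algorithm finds a tree on at most $k$ vertices with at least $\frac{1}{5(1+\epsilon)}$ of the optimal weight. It uses polylogarithmically many runs of a primal-dual growth procedure.

Interactive exploration needs two further things. The tree should contain the vertex that the user cares about, and the time spent on a request should depend on the requested size instead of the size of the graph.

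The first requirement already changes the problem. Bonsai finds a large tree and cuts out a heavy piece, but that piece can be far from the root. The optimum may also spend almost its whole budget on reaching the heavy vertices, so that a slightly longer route collects nothing. Paul et al. [17] obtained the factor $\frac12$ without a root, but withdrew their claim for the rooted case [18]. The best published rooted guarantee that we know of is $\frac14-\epsilon$, in time $n^{O(1/\epsilon^2)}$ per request [4, 6].

Our main contribution meets both requirements with the factor $\frac12-\epsilon$. Consider an undirected graph with $n$ vertices, $m$ edges and non-negative integer node weights, and fix $\epsilon>0$. In time $\tilde O(m+n)$ we build an index of size $\tilde O(n)$ that answers each of the $n^2$ requests $(v,k)$ in time $\tilde O(k)$. The size bound is never exceeded. The hidden factors are polylogarithmic in $n$ and in the largest weight, and exponential in $1/\epsilon$ up to a logarithm in the exponent. The result is theoretical, and we report no experiments.

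Chapter 2 defines the problem and the growth procedure. Chapter 3 presents the algorithm and its guarantee. Chapter 4 supplies the data structures, Chapter 5 discusses related work, and Chapter 6 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with weights $w:V\to\{0,\dots,U\}$, not all zero, and costs $c:E\to\{1,\dots,U\}$. A function on vertices or edges is extended to sets and subgraphs by summation. Distances $\operatorname{dist}$ refer to $c$. The notation $\tilde O$ hides a factor $(1/\epsilon)^{O(1/\epsilon)}\log^{O(1)}(nU)$.

### 2.1 Rooted Trees under a Budget

**Problem 1: Rooted Budgeted Tree**

**Given** The graph $(G,w,c)$, a root $v\in V$, and a budget $B\ge0$.

**Goal** Find a tree $T$ in $G$ with $v\in T$ and $c(T)\le B$ that maximizes $w(T)$.

We write $\mathsf{OPT}(v,B)$ for the maximum. The case $c\equiv1$ and $B=k-1$ is the rooted node-weighted $k$-cardinality tree problem (KCT).

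### 2.2 The Growth Procedure

We use the unrooted version [15] of the growth phase of Goemans and Williamson [13]. Fix an order of the vertices. A *run* for positive edge lengths $\ell$ maintains a partition of $V$ into *clusters*, initially singletons. At time $t$, a vertex $u$ has a *radius* $\rho_t(u)$, initially $0$, and a *balance* $s_t(u)$, initially $w(u)$.

A cluster is *active* if one of its vertices has positive balance. The first such vertex is its *payer*. In an active cluster, all radii increase at unit rate and the balance of the payer decreases at unit rate. Nothing changes in an inactive cluster.

When an edge $e=xz$ between two clusters satisfies $\rho_t(x)+\rho_t(z)=\ell(e)$, the clusters merge and $e$ becomes a *forest edge*. The clusters at time $t$ are those obtained after all merges due at that time. Equivalently, they are the components formed by the edges with $\rho_t(x)+\rho_t(z)\ge\ell(e)$.

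Shortening edges can only increase radii and balances.

**Lemma 1.** Consider runs for lengths $\ell^+\le\ell^-$. At every time $t$ we have $\rho^+_t\ge\rho^-_t$ and $s^+_t\ge s^-_t$, and every cluster of the run for $\ell^-$ lies in a cluster of the run for $\ell^+$.

*Proof.* The inequality for the radii implies the statement on clusters. Divide time into intervals on which no cluster or payer changes in either run, and assume both inequalities at the start of an interval.

An active $\ell^-$-cluster lies in an active $\ell^+$-cluster, so the inequality for the radii persists. Now suppose that $u$ pays in the run for $\ell^+$ and that $s^-_t(u)>0$. An earlier vertex with positive balance in its $\ell^-$-cluster would also have positive balance in its $\ell^+$-cluster, so there is none. Hence $u$ pays in both runs, and the inequality for the balances persists. ■

Runs can be computed quickly if the lengths may be perturbed. We prove this in Section 4.1.

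**Lemma 2.** Given a rational $\mu>0$ with $\tilde O(1)$ bits, we can compute in time $\tilde O(m+n)$ lengths $\ell$ with $(1-\epsilon)\mu c\le\ell\le\mu c$, together with a run for $\ell$.

### 2.3 Stopping a Run

We will stop runs at a time $\tau>0$. The clusters at that time are *final*. The forest edges inside a final cluster $A$ form a spanning tree $F[A]$. We call $s(u)=s_\tau(u)$ the *surplus* of $u$, and $p(u)=w(u)-s(u)$ its *payment*.

It is convenient to add a vertex $*$ of weight zero that always remains an inactive singleton. A pair $*u$ is called a *virtual edge*. For a real or virtual edge $e=xz$, the *birth time* $b(e)$ is the first time at which $x$ and $z$ share a cluster, or $\tau$ if this has not happened by then. The *load* of $e$ is

$$r(e)=\rho_{b(e)}(x)+\rho_{b(e)}(z)=\int_0^\tau \#\{\text{active clusters at time } t \text{ containing exactly one end of } e\}\,dt. \tag{2.1}$$

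Every load is at most $2\tau$. A real edge has $r(e)\le\ell(e)$, with equality for forest edges. A virtual edge to a vertex with positive surplus has load $\tau$.

## 3 Algorithm

### 3.1 Main Idea

We prove a more general statement, in which the budget may be relaxed by a factor $\beta$. The case $\beta=1$ is the result announced above.

**Theorem 1.** Fix $\epsilon>0$ and a rational $\beta\in[1,2]$. Given $(G,w,c)$ as in Chapter 2, a deterministic algorithm builds an index of size $\tilde O(n)$ in time $\tilde O(m+n)$. For any vertex $v$ and budget $B\ge0$, the index returns in time $\tilde O(1+\min\{B,n\})$ a tree $T$ with

$$v\in T,\qquad c(T)\le\beta B,\qquad w(T)\ge\Big(\frac\beta2-\epsilon\Big)\,\mathsf{OPT}(v,B).$$

Suppose that the optimum has weight about $W$. We stop the growth at time $\epsilon W$ and call the clusters that are still active *anchors*. Each anchor holds weight at least $\epsilon W$, so a solution needs only constantly many of them. The anchors do not depend on the root. This lets us choose and connect them for all roots at once, by shortest-path computations.

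There are two ways to connect anchors. We can collect weight along the connecting paths and let it pay for part of their length. Alternatively, we can pay for the paths in full and make sure that we collect the surplus of the anchors. We do not know how to obtain both savings together. The analysis shows that their *average* suffices for the factor $\frac12$.

All errors are additive and of order $\epsilon W$ in units of weight. They can therefore be charged to the weight collected instead of the budget.

### 3.2 Growing a Tree One Edge at a Time

Fix a run stopped at time $\tau$. For a forest $P$ of real and virtual edges and a time $t<\tau$, the *$t$-groups* of $P$ are the components formed by its edges with $b(e)\le t$. Each $t$-group lies in one cluster at time $t$, and we call the group active if that cluster is active.

A *host* is a rooted tree in which, for every $t<\tau$, every active $t$-group that avoids the root contains the payer of its cluster at time $t$.

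Given a host with root $o$ and a set of *targets* in it, all with positive surplus, we start from $X=\{o\}$ and call Reach on each target in turn.

**Algorithm 1: Reach(u)**

```
while u is not in X do
    e ← first edge of the host path from o to u that is not in X
    add e and its lower end z to X
    for t increasing through [0, b(e)) do      ▷ finitely many distinct payers
        if the cluster of z at time t is active then
            Reach(payer of this cluster at time t)
```

The next lemma says that this process can be interrupted at any moment with a small loss.

**Lemma 3.** Let $\{o\}=X_0\subset X_1\subset\dots\subset X_N$ be the successive values of $X$. Then

(i) $r(X_j)\le 2p(X_j\setminus\{o\})+2\tau$ for every $j$, and

(ii) $X_N$ is a host containing all targets, and $r(X_N)\le 2p(X_N\setminus\{o\})$.

*Proof.* Consider the recursive call made for $z$ and $t<b(e)$. The $t$-group of $z$ in the host has $z$ as its top vertex, and it contains the payer. So the call is well defined, and by induction everything it adds lies in this group.

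In particular, the edges added directly by this call have birth time at most $t$. Since targets have positive surplus, we obtain the following fact: if Reach$(u)$ directly adds an edge $e$, then $u$ has positive balance at all times before $b(e)$.

Fix $t<\tau$ and consider the moment at which $X_j$ is formed, for $j\ge1$. Call the newest vertex the *tip*. Contracting the $t$-groups of $X_j$ gives a tree. Let $S$ be a group containing neither $o$ nor the tip. Let $e$ be the edge entering $S$ from above and $z$ its lower end, so that $b(e)>t$.

*If $S$ is active, it contains its payer.* Otherwise the loop for $e$ has not completed its iteration for $t$. Then the tip is $z$ or was added during an iteration $t'\le t$. In both cases it lies in $S$, a contradiction.

*If $S$ is inactive, it is not a leaf.* Suppose it is a leaf, so that it contains all descendants of $z$ in $X_j$. Let Reach$(u)$ be the call that directly added $e$. The vertex $u$ lies at or below $z$ in the host and has positive balance at time $t$. Hence $u\notin S$, and so $u\notin X_j$. The call is therefore still running, and the tip lies at or below $z$. This again puts the tip in $S$.

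Let $g$ be the number of groups, and let $a_t$ be the number of active groups containing neither $o$ nor the tip. At least $g-a_t-2$ groups are inactive and have degree at least two. The degrees of the active groups thus sum to at most

$$2(g-1)-2(g-a_t-2)=2a_t+2.$$

By (2.1), the integral of this degree sum is $r(X_j)$. At least $a_t$ vertices of $X_j\setminus\{o\}$ pay at time $t$, which gives (i).

When all calls have finished, both claims hold for every group avoiding $o$. Hence $X_N$ is a host. The same count, now with one exceptional group instead of two, gives (ii). ■

We also need to split a host when some of its vertices become connected by other means.

**Lemma 4.** Let $\mathcal P$ be a family of vertex-disjoint hosts whose roots lie in a set $Z$. By deleting edges we can turn $\mathcal P$ into a family of hosts, each of which meets $Z$ exactly in its root.

*Proof.* Insert the edges in order of birth time, discarding an edge if both components that it would join already meet $Z$. No component receives two vertices of $Z$. Each resulting component receives one, because it is an entire old host or is incident to a discarded edge. Make that vertex its root.

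A new $t$-group that avoids $Z$ is not incident to a discarded edge of birth time at most $t$. So it is an old $t$-group that avoids the old root, and it contains its payer if it is active. ■

### 3.3 Basic Algorithm

Assume that $1/\epsilon$ is an integer and at least $20$. Put $\mu_i=3w(V)(1-\epsilon)^i$ for $i=0,\dots,I$, where $I$ is the first index with $\mu_I<\epsilon/(nU)$. Let $R_i$ be the run that Lemma 2 computes for $\mu_i$. The lengths of these runs satisfy $\ell_{i+1}\le(1-\epsilon)\mu_ic\le\ell_i$.

Fix a guess $W\in[1,w(V)]$ for the optimal weight, and set

$$\tau=\epsilon W,\qquad Q=\beta\Big(\frac12-5\epsilon\Big)W,\qquad \gamma=(1-\epsilon)^{-2},\qquad \Delta=\gamma\big(2(1+\epsilon)Q+5\tau\big).$$

Our aim is to collect weight $Q$. Note that $(1+\epsilon)Q\le(1-9\epsilon)W$ and

$$\Delta\le\frac{\beta(1-4\epsilon)W}{1-2\epsilon}\le\beta(1-2\epsilon)W. \tag{3.1}$$

**Anchors.** Stop all runs at time $\tau$. An *anchor* of a run is a final cluster $A$ with $s(A)>0$. Its *core* is the set of its vertices with positive surplus.

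The *crown* $Y_A$ is the smallest subtree of $F[A]$ that contains the core and, for every $t<\tau$, the payer of each active cluster that it meets at time $t$. It exists because $F[A]$ has these properties and intersections preserve them. The payers of the clusters around a fixed core vertex pay $\tau$ in total, so $w(Y_A)\ge\tau$.

Let $\operatorname{size}(A)$ and $\operatorname{bonus}(A)$ be $w(Y_A)$ and $s(A)$, each rounded down to a multiple of $\epsilon\tau$. Then

$$\tau\le\operatorname{size}(A)\le w(Y_A)\le(1+\epsilon)\operatorname{size}(A), \tag{3.2}$$

$$\operatorname{bonus}(A)\le\operatorname{size}(A),\qquad s(A)\le\operatorname{bonus}(A)+\epsilon\operatorname{size}(A). \tag{3.3}$$

Suppose that we join $*$ and the trees $F[A]$ of some final clusters into one tree with root $*$. This tree is a host, since its $t$-groups are whole clusters. If the targets include the core of $A$, then Lemma 3(ii) shows that $X_N$ contains $Y_A$.

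Suppose in addition that all these clusters are anchors, that each is attached directly to $*$ at a core vertex, and that the targets are their cores. Then the part of $X_N$ in $A$ equals $Y_A$, because by induction every added vertex lies on a path between two vertices of $Y_A$. We compute the crowns in this way.

**Plans.** Fix $i<I$ and write $\mu=\mu_i$. We call $R_i$ the *lower run* and $R_{i+1}$ the *upper run*, and mark their quantities by $-$ and $+$. Lemma 1 applies to this pair. A forest edge of either run satisfies

$$\mu c(e)\le\gamma\, r(e), \tag{3.4}$$

where $r$ is the load in that run.

A *supply* is a set of at most $1/\epsilon$ upper anchors of total size at least $Q$. Let $G^+$ be obtained from $G$ by contracting the final upper clusters and deleting loops. Give each remaining edge the *reduced length*

$$\bar c(e)=\mu c(e)-r^+(e)\ \ge\ \epsilon\mu.$$

A *plan of the first kind* for $v$ consists of a supply and a tree $K$ in $G^+$ that contains the supply and the cluster of $v$. Its *value* is $\bar c(K)$.

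A *plan of the second kind* for $v$ consists of

- a supply $\mathcal A^+$, and a set $\mathcal A^-$ of lower anchors of total size less than $Q$;
- a *terminal* in the core of each of these anchors, where one vertex may serve both a lower and an upper anchor; and
- a tree $K$ in $G$ that contains $v$.

Let $D$ be the set of terminals and $\sigma$ the total bonus of $\mathcal A^-$. The value of this plan is

$$\mu c(K)+\sum_{u\in D}\max\{0,\ \mu\operatorname{dist}(K,u)-\tau\}-2\sigma. \tag{3.5}$$

The *price* of a plan of either kind is $\lfloor(\text{value}+\Delta)/\mu\rfloor$. The next two lemmas turn plans into trees. Since costs are integers, it suffices in each case to show $\mu c(T)\le\text{value}+\Delta$.

**Lemma 5.** A plan of the first kind for $v$ yields a tree $T\ni v$ of weight at least $Q$ whose cost is at most the price of the plan.

*Proof.* Form a host for the upper run from the edge $*v$, the edges of $K$, and the trees $F^+[A]$ of all clusters on $K$. Take the cores of the supply as targets. The tree $X_N$ contains their crowns, so its weight is at least $Q$.

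Stop at the first $X_j$ of weight at least $Q$, and obtain $T$ by removing $*$. Applying Lemma 3(i) to $X_{j-1}$ and adding one edge gives $r^+(X_j)\le2Q+4\tau$. An edge of $K$ has $\mu c(e)=\bar c(e)+r^+(e)$, and the other edges of $T$ satisfy (3.4). Hence $\mu c(T)\le\bar c(K)+\gamma(2Q+4\tau)\le\bar c(K)+\Delta$. ■

For the second kind we move gradually from the crowns of $\mathcal A^-$ to those of $\mathcal A^+$. Lemma 1 ensures that the upper run never spends the surplus of the lower run.

**Lemma 6.** A plan of the second kind for $v$ yields a tree $T\ni v$ of weight at least $Q$ whose cost is at most the price of the plan.

*Proof.* Attach the trees $F^+[A]$, for $A\in\mathcal A^+$, to $*$ at their terminals, and take their cores as targets. Lemma 3 gives a sequence $\{*\}=Z_0\subset\dots\subset Z_N$ with $w(Z_N)\ge Q$. Let $C$ be the union of the cores of $\mathcal A^-$, so that $s^-(C)\ge\sigma$.

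A *state* is a pair $(Z,\mathcal P)$, where $Z$ is one of the trees $Z_j$ and $\mathcal P$ is a family of vertex-disjoint hosts for the lower run. We require that each host meets $Z$ exactly in its root, that the hosts cover $C$, and that

$$r^-(\mathcal P)\le2p^-(\mathcal P\setminus Z).$$

The union $Z\cup\mathcal P$ is connected. We call $r^+(Z)+r^-(\mathcal P)$ its load. By Lemma 1 we have $p^+\le p^-$, so Lemma 3(i) gives

$$r^+(Z)+r^-(\mathcal P)\le2p^-(Z\cup\mathcal P)+2\tau\le2w(Z\cup\mathcal P)-2\sigma+2\tau. \tag{3.6}$$

The first state has $Z=\{*\}$ and one host, formed by attaching the crowns of $\mathcal A^-$ to $*$ at their terminals. It is a state by Lemma 3(ii), and its weight is at most $(1+\epsilon)Q$ by (3.2). If its weight is at least $Q$, we stop. Otherwise we repeat the following round on the current state, whose weight is less than $Q$.

1. Advance from $Z$ to the first $Z'$ in the sequence with $r^+(Z')\ge r^+(Z)+\tau$, or to $Z'=Z_N$ if there is none. The load increases by at most $3\tau$.
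2. If $w(Z'\cup\mathcal P)\ge Q$, stop with $Z'\cup\mathcal P$.
3. Otherwise apply Lemma 4 to $\mathcal P$ and $Z'$. Replace each resulting host by the final tree of Lemma 3, using its vertices in $C$ as targets. Together with $Z'$, this gives a state of weight less than $Q$.

Since $w(Z_N)\ge Q$, the process stops. It takes $O(1/\epsilon)$ rounds, because $r^+(Z)\le2Q+2\tau$ as long as $w(Z)<Q$. By (3.6), we end with a connected graph of weight at least $Q$ and load at most

$$L=2(1+\epsilon)Q-2\sigma+5\tau.$$

Remove $*$ and add $K$. For every terminal $u$ whose virtual edge was used, add a shortest path from $K$ to $u$. The result is connected and contains $v$. Let $T$ be a spanning tree of it.

The scaled cost $\mu\operatorname{dist}(K,u)$ of a new path is at most its term in (3.5) plus $\tau$, and $\tau$ is the load of the virtual edge that it replaces. Using (3.4) for the forest edges and $\gamma L\le\Delta-2\sigma$, we obtain

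$$\mu c(T)\le\mu c(K)+\sum_{u\in D}\max\{0,\ \mu\operatorname{dist}(K,u)-\tau\}+\gamma L\le\text{value}+\Delta. \qquad ■$$

### 3.4 Approximation Guarantee

We now show that every heavy tree gives rise to a cheap plan.

**Lemma 7.** Let $T^*$ be a tree with $v\in T^*$ and $w(T^*)\ge W$. For some $i<I$ there is a plan for $v$ of price at most $\beta c(T^*)$.

*Proof.* Say that an anchor is *met* if its core contains a vertex of $T^*$. Call a run *rich* if its met anchors have total size at least $Q$. By (3.2), a minimal set of such anchors with total size at least $Q$ has at most $1/\epsilon$ members.

*Choice of the runs.* In any run $R_j$, the payment $p(T^*)$ is at most the integral of the number of active clusters meeting $T^*$. Every such cluster contains $v$ or is crossed by an edge of $T^*$. Therefore

$$W\le s(T^*)+\tau+\mu_jc(T^*).$$

If $R_j$ is not rich, then $s(T^*)\le(1+\epsilon)Q\le(1-9\epsilon)W$, and so $\mu_jc(T^*)\ge8\epsilon$. Since $c(T^*)\le nU$, the run $R_I$ is rich. Let $i\ge0$ be the smallest index such that $R_{i+1}$ is rich, and choose a supply $\mathcal A^+$ of met upper anchors.

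If $i=0$, the image of $T^*$ in $G^+$ contains a plan of the first kind of value at most $\mu c(T^*)$. As $\Delta<2w(V)<\mu_0$, its price is at most $c(T^*)$. From now on let $i>0$, so that the lower run is not rich.

*Choice of the terminals.* Let $\mathcal A^-$ consist of all met lower anchors, and let $\sigma$ be their total bonus. By (3.3),

$$s^-(T^*)\le\sigma+\epsilon Q.$$

For each anchor of $\mathcal A^-$, choose a core vertex in $T^*$ as its terminal. By Lemma 1, these vertices also have positive surplus in the upper run. If an anchor of $\mathcal A^+$ contains one of them, we reuse that vertex as its terminal. Otherwise we choose any of its core vertices in $T^*$. Since lower clusters lie inside upper clusters, *no final lower cluster contains two terminals*.

Let $K^*$ be the smallest subtree of $T^*$ that contains $v$ and all terminals, rooted at $v$. Every leaf $u\ne v$ of $K^*$ is a terminal. Its *tail* is the path from $u$ up to the first vertex that is $v$, another terminal, or a vertex with several children. The tails are edge-disjoint. Put

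$$\theta=\sum_{\text{leaves }u\ne v}\min\{\tau,\ \mu c(\text{tail of }u)\}.$$

*Two plans.* If $e$ joins two final upper clusters, then $r^+(e)\ge r^-(e)$ by Lemma 1. Every edge satisfies $r^-(e)\le\mu c(e)$. So the image of $K^*$ in $G^+$ contains a plan of the first kind of value at most

$$V_1=\mu c(K^*)-r^-(K^*),\qquad\text{and }V_1\ge0.$$

Now remove the tails from $K^*$, keeping their upper ends. The remaining tree contains $v$ and all terminals other than the removed leaves. It gives a plan of the second kind of value at most

$$V_2=\mu c(K^*)-\theta-2\sigma.$$

*Their average.* We bound $p^-(T^*)$ by dividing the active lower clusters that meet $T^*$ into three classes and integrating their number over time.

- Clusters containing $v$ contribute at most $\tau$.
- A cluster avoiding $K^*$ is crossed by an edge of $T^*$ outside $K^*$. These clusters contribute at most $\mu c(T^*)-\mu c(K^*)$.
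- The remaining clusters are crossed by $K^*$. We claim that they contribute at most $\frac12(r^-(K^*)+\theta)$.

To prove the claim, consider a cluster of the third class that is crossed by only one edge $e$ of $K^*$. It contains the whole subtree below $e$, and it contains at most one terminal. So this subtree is a path whose only terminal is its leaf $u$, and $e$ lies on the tail of $u$.

For a fixed $u$, this happens for a total time of at most $\tau$, and also at most $r^-(\text{tail of }u)\le\mu c(\text{tail of }u)$. The clusters crossed once thus contribute at most $\theta$. Every other cluster of the class is counted at least twice in $r^-(K^*)$, which proves the claim.

Adding the surplus and using $\tau+\epsilon Q\le2\epsilon W$, we get

$$W\le\sigma+2\epsilon W+\mu c(T^*)-\mu c(K^*)+\tfrac12\big(r^-(K^*)+\theta\big).$$

With $x=\mu c(T^*)-(1-2\epsilon)W$, this says $V_1+V_2\le2x$. Hence $\min\{V_1,V_2\}\le x$. Since $V_1\ge0$, we also have $\min\{V_1,V_2\}\le V_2\le2x$. A convex combination of these two bounds gives $\min\{V_1,V_2\}\le\beta x$. By (3.1),

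$$\min\{V_1,V_2\}+\Delta\le\beta\mu c(T^*). \qquad ■$$

### 3.5 Guessing the Plans for All Roots

A plan uses at most $q=2/\epsilon$ anchors. Enumerating them would take time $n^{\Theta(q)}$, so we enumerate only their colors and rounded sizes, in the manner of color coding [2].

We use the following result of Naor, Schulman and Srinivasan [16]. For a set of $M$ objects, one can construct $2^{O(q)}\log M$ colorings with $q$ colors, in time $2^{O(q)}M\log M$, such that every set of at most $q$ objects receives distinct colors in one of them.

**Lemma 8.** For fixed $W$ and $i$, in time $\tilde O(m+n)$ we can compute for every vertex the minimum value of a plan, together with $\tilde O(n)$ pointers from which these plans can be recovered.

*Proof.* Discard the lower anchors of size at least $Q$. Apply the result above to the remaining anchors of both runs, and treat each coloring in turn.

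The *label* of an upper anchor consists of its color and $\min\{\operatorname{size},Q\}$. The label of a lower anchor consists of its color, size and bonus. There are $(1/\epsilon)^{O(1)}$ possible labels.

For plans of the second kind, enumerate all sets of labels with distinct colors that satisfy the conditions on $\mathcal A^+$ and $\mathcal A^-$. Also enumerate all partitions of such a set into single labels and pairs of a lower and an upper label. A pair stands for a shared terminal. There are $(1/\epsilon)^{O(1/\epsilon)}$ choices, and each determines $\sigma$.

For a part $j$, let $D_j$ be the set of vertices that, for each label in the part, lie in the core of an anchor with that label. One run of Dijkstra's algorithm computes

$$h_j(y)=\max\{0,\ \mu\operatorname{dist}(y,D_j)-\tau\}\qquad\text{for all }y.$$

For a nonempty set $J$ of parts, let $f(J,v)$ be the minimum of $\mu c(K)+\sum_{j\in J}\min_{y\in K}h_j(y)$ over all trees $K\ni v$. Following an optimal tree from $v$ to the first vertex at which it branches or serves a part gives the recurrence of [9, 10]:

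$$f(J,v)=\min_y\big(\mu\operatorname{dist}(v,y)+f_0(J,y)\big),$$

$$f_0(\{j\},y)=h_j(y),\qquad f_0(J,y)=\min_{\emptyset\ne J'\subsetneq J}\big(f(J',y)+f(J\setminus J',y)\big)\quad\text{for }|J|\ge2.$$

For each $J$, one more run of Dijkstra's algorithm evaluates this for all $v$. We store the predecessors and the minimizing splits.

Distinct colors force distinct anchors. So for the full set $J$, a finite $f(J,v)$ yields a plan of value at most $f(J,v)-2\sigma$. Conversely, every plan is considered under a coloring that gives its anchors distinct colors.

Plans of the first kind are found by the same recurrence in $G^+$ with lengths $\bar c$. Each part is then one upper label, and $h_j$ is $0$ on the anchors with that label and $\infty$ elsewhere. ■

### 3.6 Complete Algorithm

**Algorithm 2: Building and querying the index**

```
Build(G, w, c)
    compute the runs R_0, ..., R_I                              ▷ Lemma 2
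    for each W in {1, 1+ε, (1+ε)², ...} with W ≤ w(V) do
        compute the anchors and crowns of all runs at time εW
        for each i < I, compute best plans for all vertices      ▷ Lemma 8
        price(v, W) ← smallest price found for v, or ∞ if none

Query(v, B)
    W ← largest guess with price(v, W) ≤ βB
    if there is no such guess then return the single vertex v
    return the tree obtained from the stored plan                ▷ Lemmas 5, 6
```

*Proof (Theorem 1).* By Lemmas 5 and 6, the returned tree contains $v$ and costs at most $\beta B$. If $\mathsf{OPT}(v,B)=0$, the weight bound is trivial. Otherwise some guess lies between $\mathsf{OPT}(v,B)/(1+\epsilon)$ and $\mathsf{OPT}(v,B)$, and by Lemma 7 its price is at most $\beta B$. The query uses this guess or a larger one, so

$$w(T)\ge\beta\Big(\frac12-5\epsilon\Big)\frac{\mathsf{OPT}(v,B)}{1+\epsilon}\ge\Big(\frac\beta2-11\epsilon\Big)\mathsf{OPT}(v,B).$$

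Decreasing $\epsilon$ by a constant factor gives the stated guarantee.

There are $O(\epsilon^{-1}\log(nU))$ runs and as many guesses, and all numbers have $\tilde O(1)$ bits. A run is stored through its forest, its merges and its payers, which takes space $\tilde O(n)$. Section 4.2 shows how to compute the crowns of a run in time $\tilde O(n)$ and how to answer a query in the claimed time. The remaining bounds follow from Lemmas 2 and 8. ■

The largest admissible guess is found in time $\tilde O(1)$ without constructing the tree. For $\beta=1$, the corresponding $Q$ (or $0$ if there is none) lies between $(\frac12-\epsilon)\mathsf{OPT}(v,B)$ and $\mathsf{OPT}(v,B)$. An interface can therefore score all vertices for a given size in time $\tilde O(n)$ before the user selects one.

We record two further consequences.

**Corollary 1.** For $(G,w,c)$ as in Chapter 2 and fixed $\epsilon>0$, the following can be computed in time $\tilde O(m+n)$.

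(i) A spanning subgraph with $\tilde O(n)$ edges in which, for all $v$ and $B$, the optimum is at least $(\frac12-\epsilon)\mathsf{OPT}(v,B)$.

(ii) An index for rooted orienteering. Given $v$ and $B$, it returns in time $\tilde O(1+\min\{B,n\})$ a walk from $v$ of length at most $B$ whose vertex set has at least $\frac14-\epsilon$ times the best possible weight.

*Proof.* Take $\beta=1$. For (i), all answers consist of forest edges and stored predecessor edges.

For (ii), every walk from $v$ of length at most $B$ has weight at most $\mathsf{OPT}(v,B)$. An Euler tour of the doubled answer has length at most $2B$. Its vertices are covered by two walks from $v$ of length at most $B$, one in each direction along the tour. Return the heavier one. ■

## 4 Implementation Details

### 4.1 Simulating a Run

We use the edge-splitting idea of Cole et al. [7] and Hegde et al. [14].

*Proof (Lemma 2).* Scale weights, lengths and time by a common factor so that all weights and all $\mu c(e)$ are integers and $\epsilon\mu\ge2$. The *slack* of an edge $e=xz$ between two clusters is $\delta=\mu c(e)-\rho(x)-\rho(z)$.

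For each edge we set two alarms. One rings when $\rho(x)$ has grown by $\lceil\delta/2\rceil$, and the other when $\rho(z)$ has grown by $\lfloor\delta/2\rfloor$. When an alarm rings and the ends are still in different clusters, we merge them if the slack is at most $\epsilon\mu c(e)$. Otherwise we reset both alarms using the new slack.

The slack never becomes negative, and it falls by a factor of at least $3/2$ between consecutive settings. So each edge causes $O(\log(1/\epsilon))$ events. There are at most $2n$ merges and exhausted balances, and all events occur at integer times.

Each cluster keeps its alarms and its vertices of positive balance in heaps. Alarms and radii are stored relative to a clock that advances while the cluster is active. At a merge we move the smaller structure into the larger one, and a global heap holds the next event of each cluster. The total time is $\tilde O(m+n)$.

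For an edge that caused a merge, let $\ell(e)$ be the sum of the two radii at that moment. For every other edge let $\ell(e)=\mu c(e)$. Then $(1-\epsilon)\mu c\le\ell\le\mu c$.

An alarm rings only when a radius has just been increasing, so each merge occurs at the first moment at which the sum reaches $\ell(e)$. If the sum on an edge between two clusters reaches $\mu c(e)$, its alarms ring and its ends are united at that moment. The simulation is therefore an exact run for $\ell$. ■

### 4.2 Reporting a Tree

We first show that Algorithm 1 needs time $\tilde O(1)$ per added vertex, even if it is interrupted. The host does not have to be built explicitly.

**Finding the next edge.** Preprocess the forest of each run for ancestor queries by binary lifting. We can then access any position on a forest path in logarithmic time. Within a final cluster, host paths are forest paths. The tree $X$ meets a downward host path in a prefix, so binary search finds the first missing edge.

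In Lemma 5, the first target of each anchor may require passing through several final clusters. We follow its path in $K$ one cluster at a time. This adds time $\tilde O(|K|)$ for each of at most $1/\epsilon$ anchors.

**Finding the next payer.** Divide the life of each cluster into stages during which its payer, or its inactivity, is unchanged. A run has $O(n)$ stages. For each stage, store the first later stage of this cluster or a containing cluster that has a payer different from the current one, if any. The loop for a vertex $z$ follows these pointers.

Consider an iteration other than the first. There are two cases.

- The new payer was outside the cluster of $z$ at the previous iteration. Then it is not yet in $X$, because everything added below $z$ lies in that cluster. We charge the iteration to the next edge added.
- The new payer was already in that cluster. Then the previous payer, which is in $X$, has exhausted its balance. We charge the iteration to that vertex. A vertex is charged at most once, by the loop of the top vertex of its group just before its balance ran out.

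Finally, every target examined, except possibly the last, belongs to the tree produced. This proves the bound per added vertex. In particular, all crowns of a run are computed in time $\tilde O(n)$.

**Sizes of the objects involved.** Let the plan used by a query have price $B'\le\beta B$, so that $\text{value}+\Delta<\mu(B'+1)$. Following the stored pointers produces $O(1/\epsilon)$ simple paths. For a plan of the first kind they have at most $(B'+1)/\epsilon$ edges in total, because $\bar c\ge\epsilon\mu$.

For a plan of the second kind, $\sigma\le Q$ implies $\Delta-2\sigma\ge5\tau$. By (3.5), the paths forming $K$ cost less than $B'+1$ in total, and so does each path to a terminal. Every pair $(Z,\mathcal P)$ that occurs in Lemma 6 has load at most $L$, and $\gamma L\le\Delta-2\sigma<\mu(B'+1)$. By (3.4), such a pair has at most $B'$ real edges. We generate the sequence $Z_j$ only as far as needed, and there are $O(1/\epsilon)$ rounds.

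Each path and forest involved also has $O(n)$ edges. A query thus takes time $\tilde O(1+\min\{B,n\})$, which completes the proof of Theorem 1.

## 5 Related Work

**Budgeted trees.** Johnson et al. [15] obtained a constant factor for the unrooted budget problem through $k$-MST. Bonsai [19] achieves $\frac1{5(1+\epsilon)}$ for KCT with polylogarithmically many growth runs. Hegde et al. [14] give a nearly linear algorithm for an unrooted version that may exceed the size bound. Paul et al. [17] reach $\frac12$ without a root in polynomial time, and their erratum [18] shows that their rooted algorithm has no finite guarantee.

**Orienteering.** Blum et al. [4] gave the first constant factor for rooted orienteering and transferred it to rooted trees at the loss of a factor two. With the algorithm of Chekuri et al. [6], this gives $\frac12-\epsilon$ for walks and $\frac14-\epsilon$ for trees in time $n^{O(1/\epsilon^2)}$. Dezfuli et al. [8] obtain $\frac13-\epsilon$ for walks in time $O(n^4)$ per step of a binary search. These algorithms treat one root and one budget. For walks, Corollary 1 has a weaker factor but treats all roots and budgets in nearly linear time.

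**Techniques.** Several of our tools come from earlier work.

- The degree count in Lemma 3 is that of Goemans and Williamson [13].
- Interpolating between two runs and selecting part of a tree are central to Garg's $k$-MST algorithm [11] and to [17]. The recent $1.94281$-approximation for $k$-MST by Gholami et al. [12] also uses ordered payers. It contains an insertion order, close to Lemma 3, that confines the error to the last inserted vertex and one other vertex.
- Ahmadi et al. [1] prove a relative of Lemma 1 for the addition of free edges at the root.
- Guessing constantly many vertices to make the error small is due to Arora and Karakostas [3].
- The fact that a path crosses most clusters twice is exploited by Chaudhuri et al. [5].

The new ingredients are the root-independent anchors, the two kinds of plans whose values can be optimized for all roots together, and the averaging argument of Lemma 7.

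## 6 Conclusions

For fixed $\epsilon$ and integer data, nearly linear preprocessing of an undirected graph suffices to answer every rooted, size-constrained heavy-tree request within a factor $\frac12-\epsilon$. The response time is nearly linear in the requested size, and the budget is respected exactly. If twice the budget is allowed, the same method collects a $1-\epsilon$ fraction of the optimal weight.

The factor $(1/\epsilon)^{O(1/\epsilon)}$ arises only in Lemma 8, and replacing it by a polynomial would be the main step towards a practical system. We do not claim that $\frac12$ is the limit of polynomial-time algorithms, and we leave open whether it can be exceeded in nearly linear time. Supporting changes to the node weights is another natural goal.
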